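# Constructive Galois Connections Beyond the Powerset: A Classification for Abstract Domains with a Greatest Element

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kleisli Galois connection relates two posets by abstraction and concretization maps that may both use a monadic specification effect. Darais and Van Horn proved that, for the monad of downward closed sets, the abstraction map is always a pure function.

This paper determines how far that theorem extends. We allow any order-enriched monad on posets whose unit reflects the order, and any abstract domain with a greatest element and at least two elements. The theorem holds for such a pair exactly when it holds for the two-element chain and the domain contains no *test shape* on which the monad has a *demonic choice*. The test shapes are two posets of at most four elements and a family of descending chains.

For domains with a greatest element, we list every class on which the theorem can hold, and show that each occurs. We remove the need for a greatest element when the monad has nonempty joins preserved by extension. With neither assumption, no test of bounded size suffices. As applications we obtain exact answers for quantale-weighted specifications and for sublinear expectation transformers. The proofs are classical and have not been mechanized.

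## 1. Introduction

Abstract interpretation [4] relates concrete and abstract semantics through Galois connections. In Cousot's calculational method [3], the connection induces a specification, from which an analyzer is derived. Abstraction functions are often not computable, which makes it hard to extract programs from such derivations.

Darais and Van Horn [6] overcame this difficulty by placing Galois connections in the Kleisli category of the monad $\wp$ of downward closed sets. Their central result [6, Theorem 5] is that every such connection is *constructive*: its abstraction map $\alpha : A \to \wp(B)$ is a function $\eta : A \to B$ followed by the unit. The later versions of their work [7, 8] rest on the same theorem.

Specifications also use costs, probabilities, state and demonic nondeterminism, and there the theorem can fail. The closest extensions we know concern particular families of monads. Hofmann and Sousa [10] prove it for the algebras of a Kock–Zöberlein monad. Shen and Tang [17] decide it for unordered sets weighted in a commutative quantale.

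We ask the question for any order-enriched monad $T$ on posets whose unit reflects the order. Call an abstract domain *constructive for $T$* if every Kleisli Galois connection into it is constructive. We find that the constructive domains with a greatest element always form one of the classes in figure 1. No commutativity, continuity or lattice structure is assumed of $T$.

| Behaviour of $T$ | Constructive domains with a greatest element |
|---|---|
| The one-point domain is not constructive | None |
| The one-point domain is constructive, the two-element chain is not | Singletons |
| The two-element chain is constructive | Those containing neither the smallest finite nor the smallest infinite test shape on which $T$ has a demonic choice (either may be absent) |

**Figure 1:** The possible scopes of the isomorphism between Kleisli and constructive Galois connections.

***Contributions*** For such monads, we give:

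1. a necessary and sufficient condition for a domain with a greatest element to be constructive, and the full list of resulting classes (Theorems 1 and 2);
2. an extension to other domains when extension preserves nonempty joins (Theorem 3), and a proof that for general monads and domains no bounded test exists (Theorem 6); and
3. exact answers for weights in any nontrivial unital quantale and for sublinear expectation transformers (Theorems 4 and 5).

One consequence is easy to state. If a finitary monad satisfies the theorem on the four-element parity lattice, it satisfies it on every domain with a greatest element.

We work in set theory with the axiom of choice. Our results contain the theorem of [6] as a classical statement, but do not replace its constructive proof in Agda. Only basic facts about posets, monads and ordinals are assumed.

## 2. Kleisli Galois Connections over an Effect

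Maps between posets are monotone and are ordered pointwise. Abstract domains are nonempty. A poset *contains* $P$ if one of its subsets, with the induced order, is isomorphic to $P$. We write $P_\bot$ and $P^\top$ for $P$ with a new least or greatest element, $\mathbf 1=\{*\}$ for the one-point poset, and $\mathbf 2$ for the chain $0\sqsubset 1$.

***Effects*** An *effect* $T$ assigns to each poset $A$ a poset $TA$ and a map $\mathit{ret}:A\to TA$. It assigns to each map $f:A\to TB$ an *extension* $f^*:TA\to TB$. We require the monad laws

$$\mathit{ret}^*=\mathit{id},\qquad f^*\circ \mathit{ret}=f,\qquad (g^*\circ f)^*=g^*\circ f^*,$$

and two order laws:

$$f\sqsubseteq g\ \Rightarrow\ f^*\sqsubseteq g^*,\qquad\quad \mathit{ret}\,x\sqsubseteq \mathit{ret}\,x'\ \Rightarrow\ x\sqsubseteq x'.$$

The last law only excludes monads with $\mathit{ret}\,0=\mathit{ret}\,1$ in $T\mathbf 2$.

Elements $\mathit{ret}\,x$ are called *pure*. Put $\mathit{pure}(h)=\mathit{ret}\circ h$ and $Th=\mathit{pure}(h)^*$. Then $T$ is a functor, $h\sqsubseteq k$ implies $Th\sqsubseteq Tk$, and

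$$Th\circ\mathit{ret}=\mathit{ret}\circ h,\qquad f^*\circ Th=(f\circ h)^*,\qquad Th\circ f^*=(Th\circ f)^*.$$

We use these identities without comment.

An effect has *angelic choice* if every $TA$ has all nonempty joins and every $f^*$ preserves them. It has *failure* if every $TA$ has a least element and every $f^*$ preserves it. The effect $\wp$ has both.

***Connections*** Following [6], a *Kleisli Galois connection* $(\alpha,\gamma):A\rightleftarrows B$, or just a *connection*, consists of maps $\alpha:A\to TB$ and $\gamma:B\to TA$ satisfying

$$\textit{extensive}:\ \mathit{ret}\,x\sqsubseteq\gamma^*(\alpha\,x),\qquad\quad \textit{reductive}:\ \alpha^*(\gamma\,y)\sqsubseteq \mathit{ret}\,y.$$

It is *constructive* if $\alpha=\mathit{pure}(\eta)$ for some $\eta:A\to B$. Since $\mathit{ret}$ reflects the order, this just says that every $\alpha\,x$ is pure. The domain $B$ is *constructive for $T$* if every connection $A\rightleftarrows B$, for every $A$, is constructive.

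**Lemma 1** (Adjunction). *Let $(\alpha,\gamma):A\rightleftarrows B$ be a connection.*

1. *$\alpha^*(s)\sqsubseteq t$ if and only if $s\sqsubseteq\gamma^*(t)$. In particular, $\alpha$ and $\gamma$ determine each other.*
2. *If $(\alpha',\gamma'):B\rightleftarrows C$ is a connection, so is $(\alpha'^*\circ\alpha,\ \gamma^*\circ\gamma')$.*
3. *If $h:B\to C$ is left adjoint to $k:C\to B$, then $(Th\circ\alpha,\ \gamma\circ k)$ is a connection.*

*Proof.* The two laws are equivalent to $\mathit{id}\sqsubseteq\gamma^*\circ\alpha^*$ and $\alpha^*\circ\gamma^*\sqsubseteq\mathit{id}$: take extensions in one direction and precompose with $\mathit{ret}$ in the other. This gives (1). Classical Galois connections compose, which gives (2). For (3), apply (2) to $(\mathit{pure}(h),\mathit{pure}(k))$. □

***Sound abstract values*** For a connection and $x\in A$, define

$$S(x)=\{y\mid \alpha\,x\sqsubseteq\mathit{ret}\,y\}=\{y\mid \mathit{ret}\,x\sqsubseteq\gamma\,y\}.$$

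This set is upward closed, and $x\sqsubseteq x'$ implies $S(x')\subseteq S(x)$. If $\alpha\,x=\mathit{ret}\,y$, then $y$ is the least element of $S(x)$.

## 3. Constructive Abstract Domains

Three examples show how an abstraction map can be impure.

***Obstacle 1: Writes that can be undone*** Take the writer effect $TA=\mathbb Z/2\times A$, with $\mathbb Z/2$ ordered discretely. Let both $\alpha$ and $\gamma$ flip the bit. This is a connection $\mathbf 1\rightleftarrows\mathbf 1$, so $\mathbf 1$ is not constructive.

***Obstacle 2: Reads*** Take the reader effect $TA=A\times A$, with $\mathit{ret}\,x=(x,x)$ and $f^*(x_1,x_2)=(f(x_1)_1,f(x_2)_2)$. Here $\mathbf 1$ is constructive, since $T\mathbf 1$ has one element. However, $\alpha\,x=(x,0)$ and $\gamma\,y=(y,1)$ form a connection $\mathbf 2\rightleftarrows\mathbf 2$ in which $\alpha\,1$ is impure.

***Obstacle 3: Demonic choice*** Let $\mathcal UA$ consist of the nonempty upward closed sets, ordered by reverse inclusion, with $\mathit{ret}\,x={\uparrow}x$ and $f^*(X)=\bigcup_{x\in X}f(x)$. Abstract sets of integers by $B=\{{\le}0,\ {\ge}0,\ \top\}$, with the usual concretization $g$. Then $\gamma=\mathit{pure}(g)$ and $\alpha(V)=\{y\mid V\subseteq g(y)\}$ form a connection. The set $\{0\}$ has no best abstraction, and $\alpha(\{0\})$ is the formal meet of ${\le}0$ and ${\ge}0$.

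### 3.1 The Criterion

The first two obstacles are visible on domains with at most two points. To describe the third, we define demonic choice in an arbitrary effect.

A *shape* is a poset $P$ of the form $D$ or $D_\bot$, where $D$ is nonempty and has no least element. Write $\chi:P\to\mathbf 2$ for the indicator of $D$. A *demonic choice on $P$* is an element $m\in TP$ such that

$$\text{(D1)}\quad m\sqsubseteq\mathit{ret}\,d\ \text{ for all }d\in D,\qquad\qquad \text{(D2)}\quad \mathit{ret}\,1\sqsubseteq T\chi(m).$$

Thus $m$ lies below each alternative in $D$, yet still establishes membership in $D$.

Let $\Lambda=\{a,b,\top\}$ consist of two incomparable elements under a greatest one. Then $\Diamond=\Lambda_\bot$ is the parity lattice. For an ordinal $\delta$, let $C_\delta$ be the descending chain $c_0\sqsupset c_1\sqsupset\cdots$ indexed by the ordinals below $\delta$. The *test shapes* are

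$$\Lambda,\qquad \Diamond,\qquad C_\kappa,\qquad C_{\kappa+1}=(C_\kappa)_\bot\qquad(\kappa\text{ an infinite regular cardinal}).$$

**Theorem 1** (Criterion). *Let $T$ be any effect, and let $B$ be a poset with a greatest element and at least two elements. Then $B$ is constructive for $T$ if and only if*

1. *$\mathbf 2$ is constructive for $T$, and*
2. *$B$ contains no test shape on which $T$ has a demonic choice.*

**Theorem 2** (Classification). *For any effect, the constructive posets with a greatest element form one of the following classes:*

- *the empty class;*
- *the singletons;*
- *the class $K(W,C)$ of posets with a greatest element that contain neither $W$ nor $C$. Here $W$ is $\Lambda$, $\Diamond$ or absent, and $C$ is an infinite test shape or absent.*

*Each of these classes arises from some effect.*

**Theorem 3** (Angelic effects). *Let $T$ have angelic choice, and let $B$ be any nonempty poset.*

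1. *If $B^\top$ is constructive, so is $B$.*
2. *If $B$ is not an antichain, the converse holds.*
3. *An antichain with at least two elements is constructive if and only if the two-element antichain is.*

We prove these theorems in section 5, after showing how they are used.

### 3.2 Applying the Criterion

Call $T$ *finitary* if every element of every $TP$ has the form $Ti(t)$, where $i$ is the inclusion of a finite subposet of $P$.

**Corollary 1** (Parity test). *Suppose $\Diamond$ is constructive for $T$. Then so is every poset with a greatest element and no infinite descending chain. If $T$ is finitary, so is every poset with a greatest element.*

*Proof.* By Theorems 1 and 2, $\mathbf 2$ and $\mathbf 1$ are constructive, and there is no demonic choice on $\Lambda$ or $\Diamond$. This gives the first claim.

For the second, suppose $m=Ti(t)$ is a demonic choice on an infinite test shape, where $i$ includes a finite set $F$. Choose $d\in D$ below all of $F\cap D$, and $d'\in D$ strictly below $d$. The indicator $\chi'$ of ${\uparrow}d$ agrees with $\chi$ on $F$. Hence

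$$\mathit{ret}\,1\sqsubseteq T\chi(m)=T\chi'(m)\sqsubseteq T\chi'(\mathit{ret}\,d')=\mathit{ret}\,0,$$

which is impossible. □

**Corollary 2** (Isomorphism). *Let $T$ have angelic choice. Every nonempty poset is constructive for $T$ if and only if $\mathbf 2$ is constructive and $T$ has no demonic choice on any test shape. If $T$ also has failure and $B$ is constructive, the connections $A\rightleftarrows B$ are in bijection with the maps $\eta:A\to B$.*

*Proof.* The first claim combines Theorem 1 and Theorem 3(1). For the second, $\mathit{pure}(\eta)$ forms a connection with $\gamma\,y=\bigsqcup\{\mathit{ret}\,x\mid\eta\,x\sqsubseteq y\}$. This $\gamma$ is unique by Lemma 1. □

The condition on $\mathbf 2$ quantifies over all concrete domains. The next lemma reduces it to a small check.

**Lemma 2** (Concrete domains). *To show that $B$ is constructive, it suffices to consider connections in which $A\subseteq TB$ and $\alpha$ is the inclusion. If $T$ has failure, it suffices to consider $A=\mathbf 1$.*

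*Proof.* Let $(\alpha,\gamma):A\rightleftarrows B$. Factor $\alpha=j\circ q$, where $q$ maps $A$ onto its image in $TB$ and $j$ is the inclusion. Then $(j,Tq\circ\gamma)$ is a connection, because

$$(Tq\circ\gamma)^*(\alpha\,x)=Tq(\gamma^*(\alpha\,x))\sqsupseteq\mathit{ret}(q\,x),\qquad j^*(Tq(\gamma\,y))=\alpha^*(\gamma\,y)\sqsubseteq\mathit{ret}\,y.$$

Its abstraction map takes the same values as $\alpha$.

Now assume failure and fix $x\in A$. Let $k(x')$ be $\mathit{ret}\,*$ if $x\sqsubseteq x'$, and the least element of $T\mathbf 1$ otherwise. Then $(*\mapsto\mathit{ret}\,x,\ k)$ is a connection $\mathbf 1\rightleftarrows A$. Its composite with $(\alpha,\gamma)$ has abstraction $*\mapsto\alpha\,x$. □

## 4. Weighted and Probabilistic Specifications

### 4.1 Weights

Let $Q$ be a unital quantale: a complete lattice with a monoid multiplication that preserves joins in each argument. Write $0$ for its least element and $1$ for its unit, and assume $0\ne1$. We do not assume commutativity.

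Let $T_QA$ consist of the antitone functions $A\to Q$, ordered pointwise. Let $\mathit{ret}\,x$ be $1$ on ${\downarrow}x$ and $0$ elsewhere, and put $f^*(t)(y)=\bigsqcup_x t(x)\cdot f(x)(y)$. This effect has angelic choice and failure.

**Theorem 4** (Weights). *Every nonempty poset is constructive for $T_Q$ if and only if, for all $p,q\in Q$:*

- *(Q1) $1\sqsubseteq pq$ and $qp\sqsubseteq1$ imply $p=1$;*
- *(Q2) $p\sqcup q=1$ and $pq=0$ imply $p=0$ or $q=0$.*

*Proof.* There are no demonic choices. Indeed, for each $d\in D$ there is $d'\in D$ with $d\not\sqsubseteq d'$, so (D1) forces $m(d)=0$. Then $T\chi(m)(1)=\bigsqcup_{d\in D}m(d)=0$, contradicting (D2).

By Corollary 2 and Lemma 2, only connections $\mathbf 1\rightleftarrows\mathbf 2$ remain. Such a connection consists of weights $t_0\sqsupseteq t_1$ for $\alpha$ and $g_0\sqsubseteq g_1$ for $\gamma$, with

$$1\sqsubseteq t_0g_0\sqcup t_1g_1,\qquad g_1t_0\sqsubseteq1,\qquad g_0t_1=0.$$

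It is constructive exactly when $t$ is $(1,0)$ or $(1,1)$.

Assume (Q1) and (Q2). Since $1\sqsubseteq t_0g_1$ and $g_1t_0\sqsubseteq 1$, we get $t_0=1$ and then $g_1=1$. Hence $g_0\sqcup t_1=1$. By (Q2), either $t_1=0$, or $g_0=0$ and $t_1=1$.

If $p,q$ violate (Q1), take $t=(p,p)$ and $g=(0,q)$. If they violate (Q2), then $q\notin\{0,1\}$, and we take $t=(1,q)$ and $g=(p,1)$. Both are impure connections. □

The case $Q=\{0,1\}$ is the theorem of Darais and Van Horn. The conditions also hold for nonnegative costs and for languages of traces. Condition (Q2) fails for relations on a set of at least two states.

### 4.2 Probabilities

Sublinear expectation transformers model probabilistic choice combined with angelic nondeterminism [11]. Let $\kappa$ be an infinite regular cardinal or $\infty$. Let $E_\kappa A$ consist of the monotone functionals $t$, from maps $v:A\to[0,1]$ to $[0,1]$, such that:

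- $t(rv)=r\,t(v)$ for $r\in[0,1]$;
- $t\big(\tfrac{v+w}2\big)\le\tfrac{t(v)+t(w)}2$; and
- $t$ preserves suprema of increasing sequences of length less than $\kappa$.

Order these pointwise, and put $(\mathit{ret}\,x)(v)=v(x)$ and $f^*(t)(v)=t(x\mapsto f(x)(v))$. The three conditions are stable under extension and pointwise suprema, so $E_\kappa$ is an effect with angelic choice and failure.

**Theorem 5** (Probabilities). *For infinite regular $\kappa$, a nonempty poset is constructive for $E_\kappa$ if and only if it does not contain $C_\kappa$. Every nonempty poset is constructive for $E_\infty$.*

*Proof.* We first show that $\mathbf 2$ is constructive, using Lemma 2. Since $E_\kappa\mathbf 1\cong[0,1]$, a connection $\mathbf 1\rightleftarrows\mathbf 2$ consists of $t\in E_\kappa\mathbf 2$ and numbers $g_0\le g_1$ with

$$t(g_0,g_1)=1,\qquad g_i\,t(v_0,v_1)\le v_i\quad\text{for all }v_0\le v_1.$$

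Thus $t(1,1)=1$, and so $v_0\le t(v)\le v_1$. If $g_0=0$, then $t(0,1)=1$, so $t(v)\ge t(0,v_1)=v_1$ and $t=\mathit{ret}\,1$. If $g_0>0$, then $t(0,1)=0$. Sublinearity gives $t(v)\le t(v_0,v_0)+t(0,v_1-v_0)=v_0$, so $t=\mathit{ret}\,0$.

Next let $m$ be a demonic choice, and let $v_d$ be the indicator of ${\uparrow}d$ for $d\in D$. Each $v_d$ vanishes somewhere on $D$, so (D1) gives $m(v_d)=0$. By (D2), $m(\chi)=1$. On $\Lambda$ and $\Diamond$ this contradicts $\chi/2\le(v_a+v_b)/2$. On $C_\lambda$ and $C_{\lambda+1}$ with $\lambda<\kappa$, it contradicts $\chi=\sup_{i<\lambda}v_{c_i}$.

If $B$ does not contain $C_\kappa$, neither does $B^\top$. Theorem 1 and Theorem 3(1) then show that $B$ is constructive. The same argument covers $E_\infty$.

Conversely, define $m(v)=\inf_{i<\kappa}v(c_i)$ on $C_\kappa$. As the limit of a decreasing net, $m$ is linear. The continuity condition is trivial when $\kappa=\omega$. When $\kappa>\omega$, regularity makes each $v$ eventually constant, and makes any family of fewer than $\kappa$ such maps constant beyond a common index. Hence $m\in E_\kappa C_\kappa$. It satisfies (D1) and (D2), so by Theorem 1 and Theorem 3(2) no poset containing $C_\kappa$ is constructive. □

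For example, the lattice of integer intervals is countable and contains the descending chain $[n,\infty)$. It is therefore constructive under countable continuity ($E_{\omega_1}$), but not without continuity ($E_\omega$).

## 5. Foundations of the Criterion

When $B$ has a greatest element $\top$, we use three maps:

- $\iota_y:\mathbf 2\to B$ sends $0$ to $y$ and $1$ to $\top$;
- $\theta_y:B\to\mathbf 2$ is $0$ exactly on ${\downarrow}y$, and is left adjoint to $\iota_y$;
- $\tau:B\to\mathbf 2$ is the indicator of $\{\top\}$.

### 5.1 Necessity

**Lemma 3** (Small domains). *If $B$ is constructive, so is $\mathbf 1$. If $B$ also has a greatest element and at least two elements, then $\mathbf 2$ is constructive.*

*Proof.* For the second claim, let $(\alpha,\gamma):A\rightleftarrows\mathbf 2$. Put $j_y(x)=(x,y)$ and define maps between $A\times B$ and $B$ by

$$\alpha'(x,y)=T\iota_y(\alpha\,x),\qquad \gamma'(y)=Tj_y(\gamma(\tau\,y)).$$

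Both are monotone. Since $y\sqsubseteq\iota_y(i)$ and $i\sqsubseteq\tau(\iota_y\,i)$, we have $\gamma'\circ\iota_y\sqsupseteq Tj_y\circ\gamma$. Therefore

$$\gamma'^*(\alpha'(x,y))=(\gamma'\circ\iota_y)^*(\alpha\,x)\sqsupseteq Tj_y(\gamma^*(\alpha\,x))\sqsupseteq\mathit{ret}(x,y),$$

$$\alpha'^*(\gamma'\,y)=T\iota_y\big(\alpha^*(\gamma(\tau\,y))\big)\sqsubseteq\mathit{ret}(\iota_y(\tau\,y))=\mathit{ret}\,y.$$

So $(\alpha',\gamma')$ is a connection, and it is constructive by assumption. For any $y\neq\top$ we have $\tau\circ\iota_y=\mathit{id}$, so $\alpha\,x=T\tau(\alpha'(x,y))$ is pure.

The same calculation proves the first claim, taking $\iota_y:\mathbf 1\to B$ to select $y$ and $\tau$ to be the unique map $B\to\mathbf 1$. □

**Lemma 4** (Demonic obstruction). *If $T$ has a demonic choice on a shape $P$, then no poset containing $P$ is constructive.*

*Proof.* Let $m$ be the choice and $i:P\to B$ the inclusion. Let $U$ be the upward closure of $D$ in $B$. If $P$ has a least element $p$, put $L={\downarrow}p$; otherwise put $L=\varnothing$. Every element of $L$ is strictly below every element of $U$.

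Form $A$ by adding to $B$ a point $z$ that lies strictly above exactly $L$ and strictly below exactly $U$. Let $j:B\to A$ be the inclusion, and define

$$\alpha\,y=\mathit{ret}\,y\quad(y\in B),\qquad \alpha\,z=Ti(m),\qquad\gamma=\mathit{pure}(j).$$

By (D1), $\alpha\,z\sqsubseteq\alpha\,y$ for $y\in U$. If $p$ exists, applying the constant map $\mathbf 2\to P$ with value $p$ to (D2) gives $\mathit{ret}\,p\sqsubseteq T(\mathit{const}_p)(m)\sqsubseteq m$. Hence $\alpha\,y\sqsubseteq\alpha\,z$ for $y\in L$, and $\alpha$ is monotone.

The reductive law holds with equality, as does the extensive law on $B$. For the extensive law at $z$, define $h:\mathbf 2\to A$ by $h(1)=z$, with $h(0)=p$ if $p$ exists and $h(0)=z$ otherwise. Then $h\circ\chi\sqsubseteq j\circ i$, so (D2) gives

$$\mathit{ret}\,z\sqsubseteq T(h\circ\chi)(m)\sqsubseteq T(j\circ i)(m)=\gamma^*(\alpha\,z).$$

Finally, $S(z)=U$ has no least element, because $D$ has none. Thus $\alpha\,z$ is impure. □

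### 5.2 Sufficiency

An element of $TB$ need not be a set of results, so we cannot select a witness from $\alpha\,x$ as the proof in [6] does. Instead we observe the connection through each $\theta_y$. The resulting two-point connections control $\gamma$, and through it $\alpha$.

**Lemma 5** (Transport). *Suppose $\mathbf 2$ is constructive, $B$ has a greatest element, and $(\alpha,\gamma):A\rightleftarrows B$. Then $\top\in S(x)$ for every $x$. Moreover, let $u:A\to C$ and $v:B\to C$ satisfy $u(x)\sqsubseteq v(y)$ whenever $y\in S(x)$. Then*

$$\mathit{ret}(u\,x)\sqsubseteq Tv(\alpha\,x)\qquad\text{for all }x\in A.$$

*Proof.* Fix $y\in B$. By Lemma 1(3), $(T\theta_y\circ\alpha,\ \gamma\circ\iota_y)$ is a connection $A\rightleftarrows\mathbf 2$. Its abstraction is therefore $\mathit{pure}(e_y)$ for some $e_y:A\to\mathbf 2$. Its extensive law, and its reductive law at $0$, say that

$$\iota_y(e_y\,x)\in S(x),\qquad\quad Te_y(\gamma\,y)\sqsubseteq\mathit{ret}\,0.$$

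The first fact shows that $\top\in S(x)$ and that $u\sqsubseteq v\circ\iota_y\circ e_y$. Using the second,

$$Tu(\gamma\,y)\sqsubseteq T(v\circ\iota_y)\big(Te_y(\gamma\,y)\big)\sqsubseteq\mathit{ret}(v\,y).$$

This holds for every $y$, so we can calculate:

$$\begin{aligned}
\mathit{ret}(u\,x)&\sqsubseteq Tu(\gamma^*(\alpha\,x)) &&\{\text{extensive law}\}\\
&=(Tu\circ\gamma)^*(\alpha\,x)&&\{\text{monad laws}\}\\
&\sqsubseteq Tv(\alpha\,x)&&\{Tu\circ\gamma\sqsubseteq\mathit{pure}(v)\}.
\end{aligned}$$

□

**Lemma 6** (Best abstractions). *Under the hypotheses of Lemma 5, if every $S(x)$ has a least element $\eta(x)$, then $\alpha=\mathit{pure}(\eta)$.*

*Proof.* The function $\eta$ is monotone because $S$ reverses the order. We have $\alpha\,x\sqsubseteq\mathit{ret}(\eta\,x)$ because $\eta\,x\in S(x)$. Lemma 5 with $u=\eta$ and $v=\mathit{id}$ gives the opposite inequality. □

**Lemma 7** (Finding a test shape). *Under the hypotheses of Lemma 5, if some $S(x)$ has no least element, then $B$ contains a test shape on which $T$ has a demonic choice.*

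*Proof.* Put $U=S(x)$, so $\top\in U$. We first find $D\subseteq U$, isomorphic to $\Lambda$ or to some $C_\kappa$ with $\kappa$ infinite regular, that has no lower bound in $U$.

If two elements $a,b\in U$ have no common lower bound in $U$, they are incomparable, and we take $D=\{a,b,\top\}$. Otherwise a minimal element of $U$ would be least, so $U$ has no minimal element. By Zorn's lemma, some chain in $U$ has no lower bound in $U$. This chain is nonempty and has no least element. It therefore has a coinitial subset $D\cong C_\kappa$, where its coinitiality $\kappa$ is infinite and regular.

Let $P=D_\bot$ if $D$ has a lower bound in $B$, and $P=D$ otherwise. Then $P$ is a test shape contained in $B$. The poset $D_\bot$ is a complete lattice. Taking meets there, define a monotone map on $B$ by

$$r(y)=\bigwedge\{d\in D\mid y\sqsubseteq d\}.$$

It fixes each element of $D$. Every proper upward closed subset of $D$ has a lower bound in $D$, so $r(y)=\bot$ exactly when $y$ is a lower bound of $D$. Hence $r$ maps $B$ into $P$ and $U$ into $D$.

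We claim that $m=Tr(\alpha\,x)$ is a demonic choice. For $d\in D$ we have $\alpha\,x\sqsubseteq\mathit{ret}\,d$, and applying $Tr$ gives (D1).

For (D2), let $u:A\to\mathbf 2$ be the indicator of ${\uparrow}x$, and let $v=\chi\circ r$. If $u(x')=1$ and $y\in S(x')$, then $y\in U$, so $v(y)=1$. Lemma 5 applies and yields $\mathit{ret}\,1\sqsubseteq Tv(\alpha\,x)=T\chi(m)$. □

*Proof of Theorem 1.* Lemmas 3 and 4 show that the two conditions are necessary. If both hold, then by Lemma 7 every $S(x)$ of every connection into $B$ has a least element. Lemma 6 makes the connection constructive. □

The proof also says how to obtain $\eta$. By Lemma 1, $e_y(x)=0$ exactly when $y\in S(x)$, so $\eta(x)$ is the least $y$ with $e_y(x)=0$. For finite $B$, programs for the two-valued functions $e_y$ therefore give a program for $\eta$.

### 5.3 The Possible Classes

*Proof of Theorem 2.* If $\mathbf 1$ or $\mathbf 2$ is not constructive, Lemma 3 gives one of the first two classes. Otherwise Theorem 1 applies. The shape $\Diamond$ contains $\Lambda$, and the infinite test shapes are well ordered by containment. In each family, only the smallest shape carrying a demonic choice matters. This gives a class $K(W,C)$.

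Obstacles 1 and 2 realize the first two classes. To realize $K(W,C)$, let $TB$ be the least subset of $\mathcal UB$ that contains every ${\uparrow}y$ and is closed under the operations selected below.

| Parameter | Operation |
|---|---|
| $W=\Lambda$ | Union of two members |
| $W=\Diamond$ | Union of two members contained in a common member |
| $C=C_\kappa$ | Union of a $\subseteq$-increasing $\kappa$-sequence of members |
| $C=C_{\kappa+1}$ | Union of such a sequence contained in a common member |

Extension in $\mathcal U$ preserves unions and inclusions. By induction on the generation of $TA$, the extension of any $f:A\to TB$ maps $TA$ into $TB$. Thus $T$ is an effect.

If $P$ is $W$ or $C$, the selected operation puts $D$ in $TP$. This element is a demonic choice, since $D\supseteq{\uparrow}d$ and $T\chi(D)=\{1\}$. By Lemma 4, no poset containing $W$ or $C$ is constructive.

Now let $B\in K(W,C)$. We check that the sets ${\uparrow}y$ are already closed under the selected operations. Two incomparable elements form $\Lambda$ with $\top$, and form $\Diamond$ once a common lower bound is added. So each selected binary union involves comparable elements.

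By regularity, a weakly descending $\kappa$-sequence that is not eventually constant contains $C_\kappa$. Together with a lower bound it contains $C_{\kappa+1}$. So each selected sequence is eventually constant. Every element of $TB$ is therefore pure, and $B$ is constructive. □

### 5.4 Domains without a Greatest Element

**Lemma 8** (Retracts). *If $T$ has angelic choice, every retract of a constructive poset is constructive.*

*Proof.* Let $B$ be constructive, and let $i:B'\to B$ and $r:B\to B'$ satisfy $r\circ i=\mathit{id}$. Given $(\alpha,\gamma):A\rightleftarrows B'$, form the disjoint union $A+B$, with inclusion $j:A\to A+B$. Define

$$\alpha'\,x=Ti(\alpha\,x),\qquad\alpha'\,y=\mathit{ret}\,y,\qquad \gamma'\,y=\mathit{ret}\,y\ \sqcup\bigsqcup_{i(y')\sqsubseteq y}Tj(\gamma\,y'),$$

reading the last expression as a single nonempty join. The extensive law follows from $\gamma'\,y\sqsupseteq\mathit{ret}\,y$ and $\gamma'\circ i\sqsupseteq Tj\circ\gamma$. The reductive law holds because $\alpha'^*$ preserves the join and

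$$\alpha'^*(Tj(\gamma\,y'))=Ti(\alpha^*(\gamma\,y'))\sqsubseteq\mathit{ret}(i\,y').$$

Thus $\alpha'\,x$ is pure, and so is $\alpha\,x=Tr(\alpha'\,x)$. □

*Proof of Theorem 3.* (1) Let $i:B\to B^\top$ be the inclusion. Define $k:B^\top\to TB$ by $k(y)=\mathit{ret}\,y$ on $B$ and $k(\top)=\bigsqcup_{y\in B}\mathit{ret}\,y$. Then $(\mathit{pure}(i),k)$ is a connection, and $k^*\circ Ti=\mathit{id}$.

For any $(\alpha,\gamma):A\rightleftarrows B$, composition gives $Ti\circ\alpha=\mathit{pure}(\eta)$ for some $\eta:A\to B^\top$. Hence $\alpha=k\circ\eta$. If $\eta\,x=\top$, then $\mathit{ret}\,\top=\bigsqcup_{y\in B}\mathit{ret}\,y$ in $T(B^\top)$. Applying $T\tau$ would give $\mathit{ret}\,1=\mathit{ret}\,0$. So $\eta$ takes values in $B$, and $\alpha$ is pure.

(2) Suppose $B$ is constructive and contains $y\sqsubset y'$. Then $\theta_y$ retracts $B$ onto this copy of $\mathbf 2$, so $\mathbf 2$ is constructive by Lemma 8. If $B^\top$ were not constructive, Theorem 1 would give a test shape $P\subseteq B^\top$ with a demonic choice $m$. Let $P'$ be $P$ without its greatest element, so that $P'\subseteq B$.

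If $P$ is infinite, then $P'\cong P$. Otherwise $P'$ is a shape with $D'=\{a,b\}$ and indicator $\chi'$. Define $k:P\to TP'$ as in (1). Then $k^*(m)$ satisfies (D1), and it satisfies (D2) because $T\chi'\circ k=\mathit{pure}(\chi)$. In both cases $T$ has a demonic choice on $P'$, contradicting Lemma 4.

(3) The antichain $N=\{a,b\}$ is a retract of $B$, so Lemma 8 gives one direction. For the other, suppose $N$ is constructive and let $(\alpha,\gamma):A\rightleftarrows B$.

Let $q_y:B\to N$ send $y$ to $a$ and everything else to $b$. Put $k_y(n)=\bigsqcup\{\mathit{ret}\,y'\mid q_y(y')=n\}$. Then $(\mathit{pure}(q_y),k_y)$ is a connection with $k_y(a)=\mathit{ret}\,y$. Composition gives maps $e_y:A\to N$ with

$$Tq_y\circ\alpha=\mathit{pure}(e_y),\qquad e_y(x)=a\iff y\in S(x),\qquad Te_y(\gamma\,y)\sqsubseteq\mathit{ret}\,a.$$

Each $S(x)$ has at most one element. Indeed, distinct $y,y'\in S(x)$ would give $\mathit{ret}\,a=Tq_y(\alpha\,x)\sqsubseteq\mathit{ret}(q_y\,y')=\mathit{ret}\,b$.

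To see that $S(x)$ is nonempty, let $u:A\to\mathbf 2$ be the indicator of the upward closed set $\{x\mid S(x)=\varnothing\}$. Let $w:N\to\mathbf 2$ send $a$ to $0$ and $b$ to $1$. Since $u\sqsubseteq w\circ e_y$, we have $Tu(\gamma\,y)\sqsubseteq\mathit{ret}\,0$ for every $y$. Hence

$$\mathit{ret}(u\,x)\sqsubseteq(Tu\circ\gamma)^*(\alpha\,x)\sqsubseteq T(\mathit{const}_0)(\alpha\,x)=\mathit{ret}\,0.$$

The last equality holds because $\mathit{const}_0$ factors through $q_y$ and $Tq_y(\alpha\,x)$ is pure.

Thus $S(x)=\{\eta\,x\}$ for a monotone $\eta$, and $q_y\circ\eta=e_y$. From $Tq_y(T\eta(\gamma\,y))\sqsubseteq\mathit{ret}\,a$, Lemma 1 gives $T\eta(\gamma\,y)\sqsubseteq\mathit{ret}\,y$. Also $\mathit{ret}\,x\sqsubseteq\gamma(\eta\,x)$. So $(\mathit{pure}(\eta),\gamma)$ is a connection, and $\alpha=\mathit{pure}(\eta)$ by uniqueness. □

We have assumed either a greatest element or angelic choice. The two assumptions cannot both be dropped.

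**Theorem 6** (No bounded test). *For every cardinal $n\ge2$ there is an effect for which every poset with fewer than $n$ elements is constructive, but the antichain with $n$ elements is not.*

*Proof.* Consider posets $X$ equipped with a monotone involution $s:X^n\to X^n$ that fixes every tuple with a repeated entry. These are ordered algebras with monotone operations $s_i$, defined by equations.

Let $TA$ be the free such algebra on $A$. It is obtained from terms using the least preorder that contains the order of $A$, contains the equations in both directions, and makes the operations monotone. Extension is substitution, which is monotone by induction on terms. Every poset is an algebra with $s=\mathit{id}$, so $\mathit{ret}$ reflects the order.

If $|B|<n$, every $n$-tuple of generators has a repeated entry. The generators then form a subalgebra, so every element of $TB$ is pure.

On the antichain $\{x_i\mid i<n\}$, put $\alpha\,x_i=\gamma\,x_i=s_i(\vec x)$. This is a connection because $s$ is an involution. To see that it is impure, take an antichain with elements $x_i$ and $x_i'$, and let $s$ exchange $\vec x$ with $\vec x\,'$ and fix all other tuples. In this algebra $s_i(\vec x)$ differs from every $x_j$. □

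For finite $n\ge5$ this effect is finitary and passes the parity test. Every domain with a greatest element is then constructive, although a finite antichain is not.

## 6. Related Work

This paper draws on abstract interpretation and on the study of adjunctions in ordered categories.

***Constructive Galois connections*** The definitions in section 2, for $T=\wp$, are due to Darais and Van Horn [6, 7, 8]. So are the lifting and uniqueness statements that Lemma 1 repeats for general $T$. Ranzato [16] identifies their unordered connections with partitioning Galois connections, and their connections into complete lattices with classical ones on a lattice of downward closed sets. These results keep the powerset effect fixed.

***Cauchy completeness*** Lawvere [12] expressed completeness as the representability of left adjoints, and Carboni and Street [2] developed this idea for ordered objects. Our constructive domains are the Cauchy complete objects of Hofmann and Sousa [10, Definition 3.1], without their Kock–Zöberlein assumption. They note that all posets are Cauchy complete for $\wp$, and prove that every algebra of a Kock–Zöberlein monad is Cauchy complete. Their base category is more general than ours. We know of no earlier criterion or classification that covers arbitrary effects on posets.

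***Weighted relations*** Left adjoint quantale-valued relations between sets are functions when the quantale is *lean* [9]. Shen and Tang [17] give the exact condition for commutative unital quantales. Conditions (Q1) and (Q2) are a one-sided form of leanness. Theorem 4 adds noncommutative weights and ordered domains.

***Missing best abstractions*** Cousot and Cousot [5] study abstractions with several minimal choices, or with none. Obstacle 3 is an instance of that familiar situation. Lemmas 6 and 7 show that, once $\mathbf 2$ is constructive, it accounts for every impure connection into a domain with a greatest element.

***Specification monads*** Ordered monads serve as specifications in the work of Maillard et al. [13], and Pribisova et al. [15] give a taxonomy of predicate transformer monads. We take the language of angelic and demonic choice from the refinement calculus [1]. The effects in section 5.3 adapt the standard construction of free completions [18]. New, Licata and Ahmed [14] relate adjointness and purity for casts in gradual typing.

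***Future directions*** Our proofs use excluded middle to define indicator functions, and Zorn's lemma to find descending chains. A version for decidable orders in a proof assistant would connect the criterion to program extraction.

## 7. Conclusions

Kleisli and constructive Galois connections coincide for many effects besides the powerset. On domains with a greatest element, they can differ for only two reasons: an impure connection into the two-element chain, or a demonic choice on a test shape inside the domain. This determines every possible scope of the isomorphism on such domains. For a finitary effect, it holds on all of them as soon as it holds for parity.
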